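# The Smoothed Fischer-Burmeister Function is a Two-Point Average on Every Symmetric Cone, and a Convolution only on Polyhedral Ones

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing Newton methods for second-order cone complementarity problems replace a nonsmooth complementarity function by a smooth one. The Chen-Mangasarian smoothings of the natural residual are averages of that residual. We ask whether the smoothed Fischer-Burmeister function $\phi_t$ is likewise an average of the Fischer-Burmeister function $\phi_{FB}$. On every symmetric cone, we show that the value and the Jacobian of $\phi_t$ at $z$ are exactly the means of the values and of the Jacobians of $\phi_{FB}$ at two points at distance $\sqrt2\,t\|e\|$ from $z$. No smaller distance works for all $z$. In contrast, $\phi_t$ is the convolution of $\phi_{FB}$ with a fixed probability measure of finite first moment if and only if the cone is polyhedral. The two-point formula gives Jacobian consistency on all symmetric cones, even when the point moves as $t\to0$. Hence the Clarke nonsingularity conditions for methods with an outside parameter and with a variable parameter coincide. Under this condition, fast local convergence does not need the usual threshold on the outside parameter.

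## 1. Introduction

Let $V$ be a Euclidean Jordan algebra with unit $e$, let $\mathcal K$ be its cone of squares, and let $f:V\to V$ be continuously differentiable. The symmetric cone complementarity problem asks for $z=(x,y)\in V\times V$ with

$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad \langle x,y\rangle=0,\qquad y=f(x). \tag{1.1}$$

It includes the second-order cone complementarity problem (SOCCP) and the semidefinite one. For $t\in R$ put

$$\phi_t(x,y):=x+y-(x^2+y^2+2t^2e)^{1/2}. \tag{1.2}$$

Then $\phi_{FB}:=\phi_0$ is the Fischer-Burmeister function, whose zeros are the pairs satisfying the first three conditions of (1.1). The smoothing (1.2) is due to Kanzow [14], and Fukushima, Luo and Tseng [11] carried it over to second-order cones.

The other standard choice is a smoothed natural residual. Chen and Mangasarian [5] obtained these functions by convolution, so that their Jacobians are averages of Jacobians of the nonsmooth function. Consistency of smoothed derivatives with the Clarke subdifferential was studied for convolutions by Burke, Hoheisel and Kanzow [3], for the Chen-Mangasarian class on symmetric cones by Kong, Sun and Xiu [16], and for spectral operators by Ding et al. [9].

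For (1.2), Jacobian consistency in the sense of Chen, Qi and Sun [6] has been obtained by direct computation. Sagara [21] and Ogasawara and Narushima [18] treated second-order cones, and Chi, Wan and Hao [7] treated a one-parameter family on the same cones. These results fix $z$ and let $t\to0$. Since the iterates of an algorithm move, the method of [21] keeps the outside parameter $t$ below a threshold $\bar t(z,\delta)$ that depends on the iterate, following Kanzow and Pieper [15] and Hayashi, Yamashita and Fukushima [13]. We know of no published consistency theorem for (1.2) on the semidefinite cone, nor of one with moving $z$ on a nonpolyhedral cone.

Two details of [21] suggest our question. Its abstract lists $\phi_t$ under the Chen-Mangasarian class, although no integral appears in (1.2). Also, the proof of its Theorem 3.1 finds that the limiting Jacobian is the midpoint of two elements of the B-subdifferential. *Is $\phi_t$ an average of $\phi_{FB}$ before any limit is taken?*

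The answer depends on whether the shifts may vary with $z$. If they may, two shifts suffice on every symmetric cone, and they reproduce the value and the Jacobian at once (Theorem 3.1). If their distribution is fixed and has finite first moment, the answer is positive exactly for polyhedral cones (Theorem 3.4). Thus, on $\mathcal K^n$ with $n\ge3$, $\phi_t$ has the consistency property of a convolution (Theorem 3.2) without being one.

The plan of the paper is the following. Section 2 collects the facts that we need. Section 3 proves the two-point formula and the results on convolutions. Section 4 determines the distance from the smoothed Jacobian to the Clarke subdifferential at a fixed point. Section 5 applies the formula to nonsingularity conditions and to the algorithm of [21].

Derivatives are regarded as linear maps and are denoted by a prime. Norms and distances of linear maps refer to the operator norm, and $\mathbf E$ denotes expectation.

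## 2. Preliminaries

### 2.1 Subdifferentials and semismoothness

Let $H$ be locally Lipschitzian. We write $\partial_BH(z)$ for the set of limits of $H'(z^k)$ along points of differentiability $z^k\to z$. The subdifferentials of Clarke [8] and of Goldstein [12] are

$$\partial H(z):=\mathrm{co}\,\partial_BH(z),\qquad \partial_\epsilon H(z):=\mathrm{co}\bigcup_{\|\hat z-z\|\le\epsilon}\partial H(\hat z).$$

If $H$ is semismooth at $z$, then

$$H(\hat z)-H(z)-H'(\hat z)(\hat z-z)=o(\|\hat z-z\|) \tag{2.1}$$

as $\hat z\to z$ through points of differentiability. If $H$ is strongly semismooth, the right-hand side is $O(\|\hat z-z\|^2)$.

### 2.2 Jordan algebra associated with a symmetric cone

We denote the Jordan product by $x\circ y$ and use any inner product with $\langle x\circ y,v\rangle=\langle y,x\circ v\rangle$. We put $\|(x,y)\|^2=\|x\|^2+\|y\|^2$.

For the second-order cone $\mathcal K^n\subset R\times R^{n-1}$, the product is $x\circ y=(x^Ty,\ x_1y_2+y_1x_2)$, and the Euclidean inner product gives $\|e\|=1$. For symmetric $n\times n$ matrices, the product is $(XY+YX)/2$, and the Frobenius inner product gives $\|e\|=\sqrt n$.

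The maps $L_xv:=x\circ v$ and $P_x:=2L_x^2-L_{x^2}$ are self-adjoint. The following facts are in [10, Chapters II-IV].

**Property 2.1**

1. Every $x$ can be written as $\sum_{i=1}^r\lambda_ic_i$ with a Jordan frame $c_1,\dots,c_r$, where $r$ is the rank of $V$. The frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $V_{ii}=Rc_i$, and $L_x$ acts on $V_{ij}=V_{ji}$ as multiplication by $(\lambda_i+\lambda_j)/2$.
2. $P_x\mathcal K\subset\mathcal K$, $P_xe=x^2$ and $P_{P_xy}=P_xP_yP_x$. If $x\in\mathrm{int}\,\mathcal K$, then $P_x$ is positive definite and $P_x^{-1}=P_{x^{-1}}$.
3. For an idempotent $c$, $V$ is the orthogonal sum of the eigenspaces $V(c,0)$, $V(c,\frac12)$, $V(c,1)$ of $L_c$, and $P_c$ is the orthogonal projection onto $V(c,1)$.
4. $V$ is an orthogonal sum of simple ideals. If $V$ is simple and $i\ne j$, then $V_{ij}$ contains an element $v$ with $v^2=c_i+c_j$.
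5. In the complexification $V+\mathrm iV$, we have $P_{\exp g}=\exp(2L_g)$. If $g$ and $c$ are invertible, then so is $P_gc$, and $(P_gc)^{-1}=P_{g^{-1}}c^{-1}$.

The cone $\mathcal K$ is polyhedral exactly when all simple ideals have rank one, that is, when $V=R^r$ with the componentwise product. For $n\ge3$, the algebra of $\mathcal K^n$ is simple of rank two.

### 2.3 The Fischer-Burmeister function

For $z=(x,y)$ put $u_t(z):=(x^2+y^2+2t^2e)^{1/2}$ and $u:=u_0$. As in [21], we divide $V\times V$ into

$$S_1:=\{z\mid u(z)\in\mathrm{int}\,\mathcal K\},\qquad S_2:=\{z\ne0\mid u(z)\in\mathrm{bd}\,\mathcal K\},\qquad S_3:=\{0\}.$$

The map $(t,z)\mapsto u_t(z)$ is infinitely differentiable wherever $t\ne0$ or $z\in S_1$. Differentiating its square gives there

$$\phi_t'(z)=[\,I\ \ I\,]-J_t(z),\qquad J_t(z):=u_t'(z)=L_{u_t(z)}^{-1}[\,L_x\ \ L_y\,]. \tag{2.2}$$

The next lemma is auxiliary. An inequality of type (a) was used for second-order cones in [11], and the Lipschitz continuity of $\phi_{FB}$ on general $V$ is due to Kong, Tunçel and Xiu [17].

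**Lemma 2.1** *Let $z=(x,y)$ and $u=u(z)$.*

*(a) $L_x^2+L_y^2\preceq L_u^2$.*

*(b) For all $t,t'\in R$ and all $\hat z$, we have $\|u_t(z)-u_{t'}(\hat z)\|\le\|z-\hat z\|+\sqrt2\,\|e\|\,|t-t'|$.*

*(c) Let $z\in S_1$ and $J=J_0(z)$. As $\tau\to+\infty$, uniformly for $\zeta=(\xi,\eta)$ in bounded sets,*

$$u(\tau z+\zeta)=\tau u+J\zeta+\frac1{2\tau}L_u^{-1}\big(\xi^2+\eta^2-(J\zeta)^2\big)+O(\tau^{-2}). \tag{2.3}$$

*Moreover, there is $C=C(z)$ such that $\|u(\tau z+\zeta)-\tau u-J\zeta\|\le C\|\zeta\|^2/\tau$ for all $\zeta$ and all $\tau>0$.*

**Proof.** (a) Let $t>0$ and $T:=P_{u_t}^{-1}(P_x+P_y)$. Then $T\mathcal K\subset\mathcal K$ and $e-Te=2t^2u_t^{-2}\in\mathcal K$. Hence $T$ maps $(\mathcal K-e)\cap(e-\mathcal K)$ into itself. This set is the unit ball of a norm, so the spectral radius of $T$ is at most one.

Since $T$ is similar to the self-adjoint map $P_{u_t}^{-1/2}(P_x+P_y)P_{u_t}^{-1/2}$, we get $P_x+P_y\preceq P_{u_t}$. Now let $t\to0$ and add $L_{x^2}+L_{y^2}=L_{u^2}$.

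(b) The elements $u$ and $u_t$ share a Jordan frame, with eigenvalues $\mu_i$ and $\sqrt{\mu_i^2+2t^2}$. This gives the estimate in $t$. Together with (a), it also gives

$$J_tJ_t^*\preceq L_{u_t}^{-1}L_u^2L_{u_t}^{-1}\preceq I\qquad(t\ne0).$$

So $u_t$ is nonexpansive for $t\ne0$, and by continuity for $t=0$.

(c) We have $u(z+\zeta)^2=u^2+2u\circ J\zeta+\xi^2+\eta^2$. Comparing terms of second order gives the Taylor expansion of $u$ at $z$. The bound $\|u(z+\zeta)-u-J\zeta\|\le C\|\zeta\|^2$ follows from this expansion for small $\zeta$, and from (b) for the remaining $\zeta$. Both assertions now follow from $u(\tau z+\zeta)=\tau u(z+\zeta/\tau)$.

q.e.d.

## 3. The smoothing function as an average

### 3.1 The two-point formula

We look for a direction along which $x^2+y^2$ changes only by a multiple of $e$. The following lemma is a form of the polar decomposition of $x+\mathrm iy$. The set $\Sigma$ in its proof is the Shilov boundary studied in [10, Chapter X].

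**Lemma 3.1** *For every $z=(x,y)$ there is $h=(a,b)\in V\times V$ such that*

$$x\circ a+y\circ b=0,\qquad a^2+b^2=e. \tag{3.1}$$

**Proof.** Let $\Sigma$ be the set of invertible $c\in V+\mathrm iV$ with $c^{-1}=\bar c$. It contains $e$. If $c=p+\mathrm iq\in\Sigma$, then $p^2+q^2=c\circ\bar c=e$, and so $\|p\|^2+\|q\|^2=\|e\|^2$.

For $v\in V$ and $\tau\in R$, the element $g=\exp(\mathrm i\tau v/2)$ lies in $\Sigma$. By Property 2.1(5), for $c\in\Sigma$,

$$\exp(\mathrm i\tau L_v)c=P_gc,\qquad (P_gc)^{-1}=P_{\bar g}\bar c=\overline{P_gc}.$$

Thus $\exp(\mathrm i\tau L_v)$ preserves $\Sigma$. It therefore preserves the compact set $\mathrm{cl}\,\Sigma$, on which $p^2+q^2=e$ still holds.

Let $c=p+\mathrm iq$ maximize $\langle x,p\rangle+\langle y,q\rangle$ over $\mathrm{cl}\,\Sigma$. The curve $\exp(\mathrm i\tau L_v)c$ has velocity $-v\circ q+\mathrm i\,v\circ p$ at $\tau=0$. Hence

$$0=-\langle x,v\circ q\rangle+\langle y,v\circ p\rangle=\langle v,\ y\circ p-x\circ q\rangle$$

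for all $v\in V$. So $(a,b)=(-q,p)$ satisfies (3.1).

q.e.d.

In the two main cases, $h$ can be written down.

- The cone $\mathcal K^n$, $n\ge3$. Choose a unit vector $(\alpha,\beta)$ with $\alpha x_1+\beta y_1=0$, and a unit vector $v\in R^{n-1}$ orthogonal to $\alpha x_2+\beta y_2$. Then $a=(0,\alpha v)$ and $b=(0,\beta v)$ satisfy (3.1).
- The semidefinite cone. Take a Takagi factorization $X+\mathrm iY=UDU^T$ with $U$ unitary and $D$ real diagonal, and put $A+\mathrm iB=\mathrm iUU^T$. Then $A^2+B^2=I$, and $XA+YB=\mathrm{Im}(UDU^*)$ is skew-symmetric, which gives (3.1).

**Theorem 3.1** *Let $z\in V\times V$ and let $h$ satisfy (3.1). For every $t>0$, the points $z^\pm:=z\pm\sqrt2\,t\,h$ lie in $S_1$, satisfy $\|z^\pm-z\|=\sqrt2\,t\|e\|$, and*

$$\phi_t(z)=\frac{\phi_{FB}(z^+)+\phi_{FB}(z^-)}2,\qquad \phi_t'(z)=\frac{\phi_{FB}'(z^+)+\phi_{FB}'(z^-)}2. \tag{3.2}$$

**Proof.** We have $\|h\|^2=\langle e,a^2+b^2\rangle=\|e\|^2$. By (3.1),

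$$(x+\tau a)^2+(y+\tau b)^2=x^2+y^2+\tau^2e\qquad(\tau\in R). \tag{3.3}$$

Hence $u(z^+)=u(z^-)=u_t(z)\in\mathrm{int}\,\mathcal K$, which gives the first formula. By (2.2),

$$J_0(z^\pm)=L_{u_t(z)}^{-1}\big([\,L_x\ \ L_y\,]\pm\sqrt2\,t\,[\,L_a\ \ L_b\,]\big),$$

and the mean of these two maps is $J_t(z)$.

q.e.d.

If $z\notin S_1$, then (3.3) shows that $u(z+\tau h)$ has the coefficient $|\tau|$ on a fixed idempotent. So $\phi_{FB}$ is differentiable exactly on $S_1$.

The distance in Theorem 3.1 is optimal, both for the values and for the Jacobians.

**Proposition 3.1** *Let $t>0$.*

*(a) Fix any $z$. If an integrable random vector $\zeta$ satisfies $\mathbf E\zeta=0$ and $\mathbf E\phi_{FB}(z+\zeta)=\phi_t(z)$, then $\mathbf E\|\zeta\|^2\ge2t^2\|e\|^2$.*

*(b) Let $\epsilon\ge0$. The inclusion $\phi_t'(z)\in\partial_\epsilon\phi_{FB}(z)$ holds for all $z$ if and only if $\epsilon\ge\sqrt2\,t\|e\|$.*

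**Proof.** (a) We have $\mathbf Eu(z+\zeta)=u_t(z)$ and $\|u(z+\zeta)\|=\|z+\zeta\|$. Jensen's inequality gives

$$\|z\|^2+2t^2\|e\|^2=\|u_t(z)\|^2\le\mathbf E\|z+\zeta\|^2=\|z\|^2+\mathbf E\|\zeta\|^2.$$

(b) Sufficiency is Theorem 3.1. For necessity, take $z=(\tau e,0)$ with $\tau$ large, and consider the linear functional $\ell(W):=\langle e,W(e,0)\rangle$.

Every $\hat z=(\tau e+\xi,\eta)$ with $\|(\xi,\eta)\|\le\epsilon$ lies in $S_1$. By (2.3), $\hat u:=u(\hat z)=\tau e+\xi+\eta^2/(2\tau)+O(\tau^{-2})$. Therefore, uniformly in $\hat z$,

$$\ell(\phi_{FB}'(\hat z))=\langle\hat u^{-1},\ \hat u-\tau e-\xi\rangle=\frac{\|\eta\|^2}{2\tau^2}+O(\tau^{-3}).$$

So $\ell\le\epsilon^2/(2\tau^2)+O(\tau^{-3})$ on $\partial_\epsilon\phi_{FB}(z)$. On the other hand,

$$\ell(\phi_t'(z))=\|e\|^2\Big(1-\frac{\tau}{\sqrt{\tau^2+2t^2}}\Big)=\frac{t^2\|e\|^2}{\tau^2}+O(\tau^{-4}).$$

Letting $\tau\to\infty$ gives $\epsilon^2\ge2t^2\|e\|^2$.

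q.e.d.

**Remark 3.1** Let $|\omega|<1$ and $Tz:=(x+\omega y,\sqrt{1-\omega^2}\,y)$. Then

$$(x^2+y^2+2\omega\,x\circ y+2t^2e)^{1/2}=u_t(Tz).$$

Hence (3.2) extends to the one-parameter family of [7], with the direction $T^{-1}h$, where $h$ is taken at $Tz$. It fails at $\omega=-1$, which corresponds to the natural residual. Indeed, for scalars with $|x-y|>\epsilon$, the Goldstein subdifferential of $|x-y|$ is a single point, and this point is not the derivative of $\sqrt{(x-y)^2+2t^2}$.

### 3.2 Jacobian consistency with a moving point

Let $\Lambda(z)$ be the set of all limits of $\phi_{t_k}'(z^k)$ with $z^k\to z$, $t_k>0$ and $t_k\to0$. No relation between $t_k$ and $z^k$ is imposed.

**Theorem 3.2** *On every symmetric cone and for every $z$,*

$$\partial_B\phi_{FB}(z)\ \subset\ \Lambda(z)\ \subset\ \tfrac12\big(\partial_B\phi_{FB}(z)+\partial_B\phi_{FB}(z)\big).$$

*In particular, $\mathrm{co}\,\Lambda(z)=\partial\phi_{FB}(z)$ and*

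$$\lim_{\hat z\to z,\ t\downarrow0}\mathrm{dist}\big(\phi_t'(\hat z),\partial\phi_{FB}(z)\big)=0.$$

**Proof.** Let $W=\lim\phi_{FB}'(z^k)$ with $z^k\in S_1$ and $z^k\to z$. Choose $t_k\in(0,1/k)$ with $\|\phi_{t_k}'(z^k)-\phi_{FB}'(z^k)\|<1/k$. This shows $W\in\Lambda(z)$.

Next let $W=\lim\phi_{t_k}'(z^k)\in\Lambda(z)$. The points $z^{k,\pm}\in S_1$ given by Theorem 3.1 tend to $z$. By Lemma 2.1(b), along a subsequence $\phi_{FB}'(z^{k,\pm})$ converge to some $W^\pm\in\partial_B\phi_{FB}(z)$. By (3.2), $W=(W^++W^-)/2$.

The last assertion follows because the maps $\phi_t'(\hat z)$ are uniformly bounded.

q.e.d.

Taking $\hat z=z$ gives the Jacobian consistency of [18, 21], now for all symmetric cones.

### 3.3 Smoothing by convolution

In this subsection, $\zeta=(\xi,\eta)$ is a random vector in $V\times V$ whose distribution does not depend on $z$. We ask when the convolution can have the form

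$$\mathbf E\,\phi_{FB}(z+\zeta)=x+y-G(x^2+y^2)\qquad\text{for all } z=(x,y), \tag{3.4}$$

where $G:\mathcal K\to V$ is an arbitrary map. The right-hand side covers (1.2), and also every smoothing that replaces the square root by another function.

**Lemma 3.2** *If (3.4) holds and $\mathbf E\|\zeta\|<\infty$, then $\mathbf E\zeta=0$. If also $\mathbf E\|\zeta\|^2<\infty$, then*

$$Q(z):=\mathbf E\|J_0(z)\zeta\|^2\qquad(z\in S_1)$$

*depends only on $u(z)$.*

**Proof.** By (3.4), for each $\tau>0$ the vector

$$A_\tau(z):=\mathbf Eu(\tau z+\zeta)-\tau u(z)$$

depends only on $u(z)$. Let $z\in S_1$. By (2.3), Lemma 2.1(b) and dominated convergence, $A_\tau(z)\to J_0(z)\mathbf E\zeta$ as $\tau\to\infty$. Since $u(-z)=u(z)$ and $J_0(-z)=-J_0(z)$, this limit is zero. The choices $z=(e,0)$ and $z=(0,e)$ give $\mathbf E\zeta=0$.

Now let $\mathbf E\|\zeta\|^2<\infty$. By Lemma 2.1(c) and dominated convergence,

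$$\lim_{\tau\to\infty}2\tau\langle u(z),A_\tau(z)\rangle=\mathbf E\big\langle e,\ \xi^2+\eta^2-(J_0(z)\zeta)^2\big\rangle=\mathbf E\|\zeta\|^2-Q(z).$$

The left-hand side depends only on $u(z)$.

q.e.d.

**Theorem 3.3** *Suppose that (3.4) holds and $\mathbf E\|\zeta\|^2<\infty$. Then the components of $\xi$ and $\eta$ in every simple ideal of rank at least two vanish almost surely.*

**Proof.** The function $\phi_{FB}$ acts separately on the simple ideals. Restricting $z$ to one ideal and projecting (3.4) onto it, we may assume that $V$ is simple of rank $r\ge2$.

We first show that $\xi$ and $\eta$ are multiples of $e$. Let $c$ be an idempotent. The points $(e,0)$ and $(2c-e,0)$ both have $u=e$, so Lemma 3.2 gives

$$\mathbf E\|\xi\|^2=\mathbf E\|(2c-e)\circ\xi\|^2.$$

The map $L_{2c-e}$ acts as $-1,0,1$ on $V(c,0),V(c,\frac12),V(c,1)$. Hence $\xi\perp V(c,\frac12)$ almost surely. It follows that every point $\xi_0$ of the support of $\xi$ is orthogonal to $V(c,\frac12)$ for every idempotent $c$.

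Write $\xi_0=\sum\lambda_ic_i$. For $i\ne j$, take $v\in V_{ij}$ with $v^2=c_i+c_j$. Then $c=(c_i+c_j+v)/2$ is an idempotent, and $c_i-c_j\in V(c,\frac12)$. Both $e$ and $\xi_0$ are orthogonal to this space. The first fact gives $\|c_i\|=\|c_j\|$, and then the second gives $\lambda_i=\lambda_j$. The same argument applies to $\eta$. Thus $\zeta=(\alpha e,\beta e)$ with real random variables $\alpha,\beta$.

All points $(\cos\theta\,e,\sin\theta\,e)$ have $u=e$. So $\mathbf E(\alpha\cos\theta+\beta\sin\theta)^2$ is a constant $\gamma$. This means $\mathbf E\alpha^2=\mathbf E\beta^2=\gamma$ and $\mathbf E\alpha\beta=0$, and therefore

$$Q(z)=\gamma\big(\|L_u^{-1}x\|^2+\|L_u^{-1}y\|^2\big)\qquad(z\in S_1).$$

Finally we compare two points with the same $u$. Keep the frame above, take $v\in V_{12}$ with $v^2=c_1+c_2$, and put

$$z=\big(\sqrt3\,c_1+c_3+\dots+c_r,\ v\big),\qquad \hat z=(e+c_1,\ 0).$$

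Then $u(z)=u(\hat z)=e+c_1$. By Property 2.1(1), at the point $z$ we have

$$L_u^{-1}x=\tfrac{\sqrt3}2c_1+c_3+\dots+c_r,\qquad L_u^{-1}y=\tfrac23v.$$

Since $\|v\|^2=2\|c_1\|^2$, we obtain

$$Q(z)=\gamma\|c_1\|^2\Big(\frac34+r-2+\frac89\Big)=\gamma\|c_1\|^2\Big(r-\frac{13}{36}\Big),\qquad Q(\hat z)=\gamma\|c_1\|^2\,r.$$

Lemma 3.2 forces $\gamma=0$.

q.e.d.

For $\phi_t$ itself, a second moment need not be assumed.

**Theorem 3.4** *Let $t>0$. There is a random vector $\zeta$ with $\mathbf E\|\zeta\|<\infty$ and*

$$\phi_t(z)=\mathbf E\,\phi_{FB}(z+\zeta)\qquad\text{for all } z$$

*if and only if $\mathcal K$ is polyhedral. In particular, there is none for $\mathcal K^n$ with $n\ge3$, or for semidefinite matrices of order at least two.*

**Proof.** If $V=R^r$, take independent pairs $(\xi_i,\eta_i)$ with the density given in the Appendix.

Conversely, let $\zeta$ be as stated. By Lemma 3.2, $\mathbf E\zeta=0$, and hence $\mathbf Eu(z+\zeta)=u_t(z)$.

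We note that $\langle e,x\rangle\le\langle e,u(x,y)\rangle$ for all $x,y$. Indeed, if $c_i$ belongs to a Jordan frame of $u=u(x,y)$, then Lemma 2.1(a) gives

$$\langle c_i,x\rangle=\langle c_i,x\circ c_i\rangle\le\|c_i\|\,\|u\circ c_i\|=\langle c_i,u\rangle.$$

So, for $\tau>0$, the random variables

$$Y_\tau:=\tau\big\langle e,\ u(\tau e+\xi,\eta)-\tau e-\xi\big\rangle$$

are nonnegative. By (2.3), $Y_\tau\to\|\eta\|^2/2$ as $\tau\to\infty$. Moreover,

$$\mathbf EY_\tau=\tau\big(\sqrt{\tau^2+2t^2}-\tau\big)\|e\|^2\le t^2\|e\|^2.$$

Fatou's lemma gives $\mathbf E\|\eta\|^2<\infty$, and by symmetry $\mathbf E\|\xi\|^2<\infty$.

If $V$ had a simple ideal of rank at least two, Theorem 3.3 would give $\phi_t=\phi_{FB}$ on that ideal. This is false at $z=0$.

q.e.d.

## 4. Threshold for an outside parameter

The threshold in [21] comes from an upper bound for

$$d_t(z):=\mathrm{dist}\big(\phi_t'(z),\partial\phi_{FB}(z)\big).$$

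Here we find a nearest point of $\partial\phi_{FB}(z)$ and estimate $d_t(z)$ from both sides. For arbitrary $z$, put $J_0(z):=L_u^\dagger[\,L_x\ \ L_y\,]$, where $\dagger$ denotes the Moore-Penrose inverse. On $S_1$ this agrees with (2.2).

**Proposition 4.1** *For every $z$ and $t>0$, we have $[\,I\ \ I\,]-J_0(z)\in\partial\phi_{FB}(z)$ and*

$$d_t(z)=\|J_t(z)-J_0(z)\|.$$

*In particular, $d_t(0)=0$. For $z\ne0$, let $\mu$ be the smallest positive eigenvalue of $u(z)$. Then*

$$\frac1{\sqrt2}\Big(1-\frac\mu{\sqrt{\mu^2+2t^2}}\Big)\le d_t(z)\le1-\frac\mu{\sqrt{\mu^2+2t^2}}\qquad\text{if } z\in S_1, \tag{4.1}$$

$$d_t(z)\le1-\frac\mu{\sqrt2\,t+\sqrt{\mu^2+2t^2}}\qquad\text{if } z\in S_2. \tag{4.2}$$

*If $V$ is simple, equality holds in (4.2).*

**Proof.** Write $u=\sum\mu_ic_i$, and let $\Pi$ be the orthogonal projection onto the range of $L_u$. By Lemma 2.1(a), this range contains the ranges of $L_x$ and $L_y$, and $\|J_0\|\le1$. Hence $J_t=L_{u_t}^{-1}L_uJ_0$. It follows that $\Pi J_t=J_t$ and $J_0-J_t=DJ_0$, where $D$ acts on $V_{ij}$ as multiplication by

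$$d_{ij}=1-\frac{\mu_i+\mu_j}{\sqrt{\mu_i^2+2t^2}+\sqrt{\mu_j^2+2t^2}}\quad\text{if }\mu_i+\mu_j>0,\qquad d_{ij}=0\quad\text{otherwise}.$$

Thus $J_t\to J_0$ as $t\to0$, and Theorem 3.2 gives $[\,I\ \ I\,]-J_0\in\partial\phi_{FB}(z)$.

Let $[\,I\ \ I\,]-W$ be any element of $\partial\phi_{FB}(z)$. Taking limits and convex combinations in (2.2) gives $L_uW=[\,L_x\ \ L_y\,]$, so that $\Pi W=J_0$. Therefore

$$\|J_t-W\|\ge\|\Pi(J_t-W)\|=\|J_t-J_0\|,$$

which proves the formula for $d_t(z)$.

For the upper bounds, we use $\|DJ_0\|\le\max d_{ij}$. If $\mu_i,\mu_j\ge\mu$, then $d_{ij}$ is at most the right-hand side of (4.1). If $\mu_i=0$ and $\mu_j\ge\mu$, then $d_{ij}$ is at most the right-hand side of (4.2), which is the larger of the two.

For the lower bounds, let $v\in V_{ij}$ with $\mu_i+\mu_j>0$. Then $(J_0-J_t)^*v=d_{ij}J_0^*v$ and

$$\|J_0^*v\|^2=\frac{2}{(\mu_i+\mu_j)^2}\big\langle v,(L_{u^2}+P_x+P_y)v\big\rangle. \tag{4.3}$$

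Choose $j$ with $\mu_j=\mu$.

- The case $z\in S_1$. Take $v=c_j$. Since $\langle c_j,(P_x+P_y)c_j\rangle\ge0$, (4.3) gives $\|J_0^*v\|^2\ge\|v\|^2/2$. This proves (4.1).
- The case $z\in S_2$ with $V$ simple. Choose $i$ with $\mu_i=0$, and take $0\ne v\in V_{ij}$. Lemma 2.1(a) gives $x\circ c_i=0$, that is, $x=P_{e-c_i}x$. Hence $P_xv=P_{e-c_i}P_xP_{e-c_i}v=0$, and likewise $P_yv=0$. Now (4.3) gives $\|J_0^*v\|=\|v\|$, so equality holds in (4.2).

q.e.d.

Consequently, $d_t(z)\le\delta$ holds if $t\le\mu\sqrt\delta$ on $S_1$, and if $t\le\mu\delta/\sqrt2$ on $S_2$. On $S_1$, the bound of [21, Proposition 4.1] for $\mathcal K^n$ is the upper bound in (4.1) multiplied by $\|[\,L_x\ \ L_y\,]\|/\mu$. This factor is unbounded near $S_2$.

The lower bound shows that, for $\delta\le1/5$, no threshold can be uniform near a point $z\notin S_1$. For every $t>0$, the point $z^+$ of Theorem 3.1 has $\mu=\sqrt2\,t$, so $d_t(z^+)>1/5$ by (4.1). Theorem 3.2 avoids this obstruction because it measures the distance to the subdifferential at the limit point.

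## 5. Algorithm without a threshold and its properties

We use the general form of [11]. Let $F:V\times V\times R^l\to V\times R^l$ be continuously differentiable, and put

$$H_t(w):=\begin{pmatrix}\phi_t(x,y)\\F(w)\end{pmatrix},\qquad w=(x,y,p),\qquad H_{FB}:=H_0.$$

Problem (1.1) is the case $l=0$ and $F=f(x)-y$.

### 5.1 Nonsingularity

Methods that treat $t$ as a variable, following Qi, Sun and Zhou [20], work with $\tilde H(t,w):=(t,H_t(w))$. Their local analysis usually assumes condition (ii) below.

**Theorem 5.1** *For every $w^*$, the following are equivalent.*

*(i) All elements of $\partial H_{FB}(w^*)$ are nonsingular.*

*(ii) All elements of $\partial\tilde H(0,w^*)$ are nonsingular.*

*Under these conditions, $H_t'(w)^{-1}$ exists and is uniformly bounded for all $(t,w)$ near $(0,w^*)$ with $t\ne0$.*

**Proof.** Let $z^*=(x^*,y^*)$. For a linear map $W:V\times V\to V$, let $M(W)$ be the map with block rows $[\,W\ \ 0\,]$ and $F'(w^*)$. Then $\partial H_{FB}(w^*)=M(\partial\phi_{FB}(z^*))$.

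The map $\tilde H$ is locally Lipschitzian, and it is differentiable exactly where $t\ne0$ or $(x,y)\in S_1$. Recall that $\phi_{-t}=\phi_t$ and $\partial_B\phi_{FB}(z^*)\subset\Lambda(z^*)$. Hence every element of $\partial_B\tilde H(0,w^*)$ has the form

$$\begin{bmatrix}1&0\\ *&M(W)\end{bmatrix}\qquad\text{with } W\in\Lambda(z^*).$$

Every $W\in\Lambda(z^*)$ occurs, since the derivatives with respect to $t$ are bounded. Taking convex hulls and using Theorem 3.2, we see that the lower right blocks of $\partial\tilde H(0,w^*)$ form exactly the set $\partial H_{FB}(w^*)$. This proves the equivalence.

If the last assertion failed, there would be $(t_k,w^k)\to(0,w^*)$ with $t_k\ne0$ such that $H_{t_k}'(w^k)$ converges to a singular map. By Theorem 3.2 this map lies in $\partial H_{FB}(w^*)$, contrary to (i).

q.e.d.

**Remark 5.1** Consider a program with twice continuously differentiable data, equality constraints and the constraint $x\in\mathcal K$. Let $\mathcal K$ be a product of second-order cones or a semidefinite cone, and let $H_{FB}=0$ be the KKT system. At a local minimizer satisfying Robinson's constraint qualification, (i) is equivalent to strong regularity of the KKT point [19, 1]. Hence so is (ii). For the smoothed natural residual in linear semidefinite programming, see Chan and Sun [4].

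### 5.2 Algorithm and convergence

The following is the scheme of [21], with each inner iteration started at the current point and with the threshold $\bar t$ deleted from Step 3.

**Algorithm 5.1**

**Step 0.** Fix $0<\bar\rho\le\rho<1$, $\kappa>0$, $\beta_0>0$ and a point $w^0$. Put $t_0:=\|H_{FB}(w^0)\|$ and $k:=0$.

**Step 1.** Stop if $H_{FB}(w^k)=0$.

**Step 2.** Starting from $w^k$, apply Newton's method with Armijo line search to $H_{t_k}(w)=0$. Let $w^{k+1}$ be the first point found with $\|H_{t_k}(w^{k+1})\|\le\beta_0\rho^k$. The full Newton step is tested before each line search.

**Step 3.** Put $t_{k+1}:=\min\{\kappa\|H_{FB}(w^{k+1})\|^2,\ t_0\bar\rho^{\,k+1}\}$. Increase $k$ by one and return to Step 1.

The function $\phi_{FB}$ is Lipschitzian and semialgebraic, and such maps are semismooth [2]. It is strongly semismooth for second-order cones and real semidefinite cones [23], and hence for their products.

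**Theorem 5.2** *Suppose that Algorithm 5.1 generates an infinite sequence $\{w^k\}$ with an accumulation point $w^*$ at which all elements of $\partial H_{FB}(w^*)$ are nonsingular. Then $H_{FB}(w^*)=0$, the whole sequence converges to $w^*$ superlinearly, and Step 2 eventually consists of one full Newton step. The convergence is quadratic if $F'$ is locally Lipschitzian and $\mathcal K$ is a product of second-order cones and real semidefinite cones.*

**Proof.** By Step 2 and Lemma 2.1(b), there is $C_1>0$ such that

$$\|H_{FB}(w^k)\|\le\beta_0\rho^{k-1}+\sqrt2\,\|e\|\,t_{k-1}\le C_1\rho^k\qquad(k\ge1). \tag{5.1}$$

So $H_{FB}(w^*)=0$. By Clarke's inverse function theorem [8], there is $C_2>0$ with

$$\|w-w^*\|\le C_2\|H_{FB}(w)\|\qquad\text{for } w \text{ near } w^*. \tag{5.2}$$

Let $w=(z,p)$ be near $w^*=(z^*,p^*)$, put $\Delta:=\|w-w^*\|$, and let $0<t\le\kappa\|H_{FB}(w)\|^2$. Then $t=O(\Delta^2)$, and the following estimates are uniform in such $t$. By (3.2),

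$$\phi_t(z)-\phi_t'(z)(z-z^*)=\frac12\sum_\pm\big[\phi_{FB}(z^\pm)-\phi_{FB}'(z^\pm)(z^\pm-z^*)\big]+\frac12\sum_\pm\phi_{FB}'(z^\pm)(z^\pm-z).$$

Since $\|z^\pm-z^*\|=O(\Delta)$, the first sum is $o(\Delta)$ by (2.1). The second sum is $O(t)$. Also $F(w)-F'(w)(w-w^*)=o(\Delta)$. By Theorem 5.1, the Newton point $\hat w:=w-H_t'(w)^{-1}H_t(w)$ exists and satisfies

$$\|\hat w-w^*\|=o(\Delta),\qquad \|H_t(\hat w)\|\le\|H_{FB}(\hat w)\|+\sqrt2\,\|e\|\,t=o(\Delta). \tag{5.3}$$

Choose a ball $B$ about $w^*$ on which (5.2) holds and

$$\|\hat w-w^*\|\le\frac\Delta2,\qquad \|H_t(\hat w)\|\le\frac{\beta_0\Delta}{C_1C_2}.$$

If $k\ge1$ and $w^k\in B$, then $\|w^k-w^*\|\le C_1C_2\rho^k$ by (5.1) and (5.2). So the first full Newton step is accepted in Step 2, and $w^{k+1}\in B$. Some such $k$ exists because $w^*$ is an accumulation point. Induction and (5.3) give superlinear convergence.

Under the additional assumptions, every $o(\Delta)$ above is $O(\Delta^2)$.

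q.e.d.

For second-order and semidefinite cones, the remainder estimate in this proof also follows from the strong semismoothness of $(t,z)\mapsto\phi_t(z)$, proved by Sun and Sun [22]. The new ingredient is the bound on $H_t'(w)^{-1}$. In [21, Theorem 5.2], nonsingularity is assumed for the accumulation points of the generated Jacobians. Here it follows from a condition on the unsmoothed system at the solution, with no threshold on $t$.

## Appendix

### A The kernel in the polyhedral case

We verify the scalar identity used in Theorem 3.4. It can also be read off from the classical Fourier transform of the multiquadric. Let $s=\sqrt2\,t$, let $|\cdot|$ be the Euclidean norm of $R^2$, and let $\zeta\in R^2$ have the density

$$\frac{3s^3}{2\pi}\,\big(|\zeta|^2+s^2\big)^{-5/2}.$$

This density is rotation invariant, with finite first moment and mean zero. Its one-dimensional marginals are $2s^3/\big(\pi(p^2+s^2)^2\big)$, $p\in R$.

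Put $n_\theta=(\cos\theta,\sin\theta)$, so that $|z|=\frac14\int_0^{2\pi}|z^Tn_\theta|\,d\theta$. Substituting $p=s\tan\psi$, we obtain

$$
\begin{aligned}
\mathbf E|z+\zeta|&=\frac14\int_0^{2\pi}\!\!\int_{-\infty}^{\infty}|z^Tn_\theta+p|\,\frac{2s^3}{\pi(p^2+s^2)^2}\,dp\,d\theta\\
&=\frac1{2\pi}\int_0^{2\pi}\!\!\int_{-\pi/2}^{\pi/2}\big|z^Tn_\theta\cos\psi+s\sin\psi\big|\cos\psi\,d\psi\,d\theta .
\end{aligned}
$$

The last double integral is the integral of $|(z,s)^T\omega|$ over the unit vectors $\omega\in R^3$, which equals $2\pi\sqrt{|z|^2+s^2}$. Hence $\mathbf E|z+\zeta|=\sqrt{|z|^2+2t^2}$. Since $\mathbf E\zeta=0$, this gives $\mathbf E\phi_{FB}(z+\zeta)=\phi_t(z)$ for $V=R$.
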